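# Permutation Recovery in Correlated Gaussian Noise: Computational Limits Beyond the Linear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian vector of length $n$ is observed in additive Gaussian noise with known covariance $K$, and the task is to find the permutation that sorts it. Jeong, Dytso, Cardone and Poor identified the covariances for which a linear map followed by sorting is optimal. This paper studies how close an efficient decoder can come to the optimum when $K$ is arbitrary and is part of the input. For every $K$, whitening and then sorting attains a fraction $e^{-O(n)}$ of the optimal probability of correctness.

The main result is a converse. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time decoder attains an inverse-polynomial fraction for every $K$. Under the same assumption, none returns for every $K$, with inverse-polynomial probability over the observation, a permutation whose posterior is within a factor $e^{cn}$ of the largest. This factor is tight up to the constant $c>0$. Under the randomized Satisfiability Hypothesis, even the fraction $\exp(-n^{1-\varepsilon})$ of the optimal probability of correctness cannot be guaranteed. The hard covariances have two distinct eigenvalues and polynomial condition number. It is also shown that the optimal decision regions are polyhedral only in the linear regime.

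## I. Introduction

Many systems that collect perturbed data need only its ranking. If the data is isotropic Gaussian and the perturbation is white Gaussian noise, the best estimate of the ranking is obtained by sorting what was received. If the noise has memory, the optimal test compares $n!$ Gaussian integrals, and in general no shortcut is known.

This paper asks how much of the optimal performance survives when the decoder must run in polynomial time.

### A. Related Work

Jeong, Dytso, Cardone and Poor [1] characterized the *linear regime*, in which the optimal decoder applies a fixed linear map and sorts. This regime contains only certain perturbations of white noise of rank at most two. They asked whether the optimal decoder has a tractable form elsewhere, suggested that its regions might be polyhedral, and asked how linear decoding performs outside the regime. Later work derived low- and high-noise asymptotics for isotropic noise [2], studied privacy mechanisms [3], and allowed a distortion in the ranking [4]. To our knowledge, no computational lower bound was known for this problem.

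Maximum likelihood is NP-hard in multiuser detection [5] and in regression with an unknown permutation [6]. Closer to our setting, de Castro [7] showed that the most probable Delaunay triangulation of independent Gaussian points in the plane is NP-hard to approximate within $2^{n^{1-\varepsilon}}$. In these results the reduction chooses the observation, or the means. Such arguments do not by themselves limit the error probability of efficient decoders, since the chosen observations may almost never occur. Here the reduction chooses only $K$, and performance is measured on observations drawn from the model.

Our tools include the slicing theorem of Klartag and Lehec [8], the projection method for order statistics used by Stigler [10], a weighted Poincaré inequality of Klartag [11], a small-ball estimate [12], and Dinur's PCP theorem [13].

### B. Contributions

1. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient decoder is within a polynomial factor of the optimal probability of correctness for every $K$. Under the randomized Satisfiability Hypothesis, the factor grows to $\exp(n^{1-\varepsilon})$.
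2. We show that one linear decoder is within a factor $e^{O(n)}$ for every $K$. Blind guessing guarantees only a factor $n!$.
3. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the best efficient approximation factor is $e^{\Theta(n)}$ for two tasks: finding the most probable permutation for a random observation, and computing the optimal probability of correctness.
4. We show unconditionally that the optimal regions are not all polyhedral for any $K$ outside the linear regime.

### C. Paper Organization

Section II sets up the problem, and Section III treats the decision regions. Section IV states the main result, which Section V proves. Section VI concludes. The remaining proofs are in the appendices.

## II. Notation and Problem Formulation

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The density of $\mathcal N(0,\Gamma)$ is $\phi_\Gamma$, and $\Phi$ is the standard normal distribution function. We put $\operatorname{ld}(\Sigma)=\log\det(I+\Sigma)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

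Let $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf X\sim\mathcal N(0,I_n)$ and $\mathbf N\sim\mathcal N(0,K)$ are independent, $n\ge2$, and $K\succ0$. For a permutation $\pi$, let
$$\mathcal H_\pi=\{x:x_{\pi_1}\le\dots\le x_{\pi_n}\}.$$
We say that coordinate $\pi_i$ has *rank* $i$. Let $\Pi$ be the permutation with $\mathbf X\in\mathcal H_\Pi$. It is uniform and independent of $\|\mathbf X\|$. Conditioning on $\pi$ means conditioning on $\Pi=\pi$, and $p(\pi|y)$ denotes the posterior probability.

A possibly randomized decoder $\delta$ has probability of correctness
$$P_c(\delta,K)=\Pr(\delta(K,\mathbf Y)=\Pi).$$
In computational statements, the decoder receives a rational $K$ and reads binary digits of the observation on request. It is *efficient* if its running time is polynomial in the bit length of $K$.

## III. Optimal Decision Regions

The maximum a posteriori decoder has regions $\mathcal R_\pi=\{y:p(\pi|y)\ge p(\tau|y)\ \forall\tau\}$. It attains
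$$P_c^\star(K)=\frac1{n!}\int\max_\pi f_{\mathbf Y}(y|\pi)\,dy.\tag{1}$$
By [1, Theorem 1], we have $\mathcal R_\pi=(I+K)\mathcal H_\pi$ for all $\pi$ if and only if the origin lies in every $\mathcal R_\pi$. This is the linear regime. The next result, proved in Appendix A, rules out a polyhedral description elsewhere.

**Proposition 1.** *If every $\mathcal R_\pi$ is semialgebraic, for instance a finite union of polyhedra, then $K$ is in the linear regime.*

Complicated regions could still admit a fast, nearly optimal decoder. The main result addresses this possibility.

## IV. Main Result and Discussion

Let $\mathcal K_n$ be the set of matrices
$$K=n^{-2}P+\lceil n/k\rceil^2(I-P),\tag{2}$$
where $P$ is a rational orthogonal projection of rank $k$, with $1\le k<n$. Each has two distinct eigenvalues and condition number at most $n^4$.

The *randomized Satisfiability Hypothesis* states that there is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\varepsilon}})$. Its deterministic form is due to Stearns and Hunt [16] and is equivalent to the Weak Exponential Time Hypothesis [17]. We do not use the Exponential Time Hypothesis itself, whose refutation was announced in 2026 (see [17]).

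**Theorem 1.** *There is a constant $c>0$ with the following property. Fix any $a>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of the following guarantees can be met for all large $n$ and all $K\in\mathcal K_n$:*

1. *an efficient decoder satisfies $P_c(\delta,K)\ge n^{-a}P_c^\star(K)$;*
2. *an efficient decoder returns, with probability at least $n^{-a}$ over $\mathbf Y$ and its own randomness, a permutation $\hat\pi$ with $p(\hat\pi|\mathbf Y)\ge e^{-cn}\max_\pi p(\pi|\mathbf Y)$;*
3. *a bounded-error randomized polynomial-time algorithm approximates $P_c^\star(K)$ within a factor $e^{cn}$.*

*Under the randomized Satisfiability Hypothesis, the same holds, for any fixed $\varepsilon\in(0,1)$, for the guarantee:*

4. *an efficient decoder satisfies $P_c(\delta,K)\ge\exp(-n^{1-\varepsilon})P_c^\star(K)$.*

### A. Matching Guarantees

Let $\delta_{\rm w}$ be the linear decoder that sorts $(I+K)^{-1/2}y$, and define
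$$\Psi(K)=\sqrt{\frac{\det(I+K)}{\det(I+n^2K)}}.$$
The following is proved in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all $K\succ0$,*
$$e^{-Cn}\Psi(K)\le P_c(\delta_{\rm w},K)\le P_c^\star(K)\le e^{Cn}\Psi(K).$$
*Moreover, sorting one sample from the Gaussian law of $\mathbf X$ given $\mathbf Y$ returns, with probability at least $1/2$, a permutation $\hat\pi$ with $p(\hat\pi|\mathbf Y)\ge e^{-Cn}\max_\pi p(\pi|\mathbf Y)$.*

Both decoders are efficient, because polynomially many digits determine their output except with any prescribed probability $e^{-\mathrm{poly}(n)}$. Hence guarantees 2) and 3) become attainable when $c$ is replaced by a larger constant. Guarantee 4) becomes attainable when $n^{1-\varepsilon}$ is replaced by $Cn$.

**Remark 1.** The decoder of [1] sorts $(I+K)^{-1}y$, whereas $\delta_{\rm w}$ uses the square root. We make no claim about the former outside the linear regime.

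### B. Scope of the Converse

Theorem 1 is worst-case in $K$, and the time spent processing $K$ counts. It does not cover diagonal or well-conditioned covariances.

The hard instances have $P_c^\star=e^{-\Theta(n\log n)}$, the same order in the exponent as white noise of fixed variance. A small $P_c^\star$ is unavoidable. When $P_c^\star$ is inverse-polynomial, the most frequent ordering among polynomially many posterior samples is nearly optimal.

## V. Proof of Theorem 1

A covariance of the form (2) reveals $k$ linear measurements $U\mathbf X$ accurately, and little else. Given $\pi$, their fluctuations are governed by partial sums of the columns of $U$, taken in the order $\pi$. The likelihood can therefore be large only if consecutive columns nearly cancel. We encode an NP-hard problem in this cancellation. Additional coordinates let us match the mean of $U\mathbf X$ to a random observation.

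### A. Analytic Tools

The first lemma combines [8, Eqs. (5) and (6)] with the bound $\sup f\le e^df(\mu)$ from [9].

**Lemma 1.** *A log-concave density $f$ on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$ satisfies*
$$c^d(\det\Sigma)^{-1/2}\le f(\mu)\le\sup f\le C^d(\det\Sigma)^{-1/2}.$$

Since $\mathcal H_\pi$ is convex, this applies, given $\pi$, to any linear image of $\mathbf X$ plus independent nondegenerate Gaussian noise.

Let $Z_1<\dots<Z_n$ be the order statistics of $\mathbf X$, which are independent of $\Pi$. Put $\mu_i=\mathbb EZ_i$, and call $\Delta_j=Z_{j+1}-Z_j$ the *gaps*. The next lemma is proved in Appendix C.

**Lemma 2.**

1. $\dfrac{5}{2(n+1)}\le\mathbb E\Delta_j\le\dfrac{2n}{j(n-j)}$.
2. *For all real $s_j$, we have* $\operatorname{Var}(\sum_js_j\Delta_j)\le8\sum_js_j^2(\mathbb E\Delta_j)^2$.
3. *There is a convex sequence $\kappa_1,\dots,\kappa_n\in[1,Cn]$ with the following property. For real $a_i$, let $s_j=\sum_{i\ge j}\kappa_ia_i$ for $1\le j\le n+1$, and let $\bar s$ be their average. Then*
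$$\operatorname{Var}\Big(\sum_ia_iZ_i\Big)\ge\frac{\sum_{j}(s_j-\bar s)^2}{(n+1)(n+2)}.$$

**Lemma 3.** *Let $\mathbf T=U\mathbf X+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,\Gamma)$ is independent of $\mathbf X$ and $\Gamma\succ0$. Put $\Lambda=UU^T+\Gamma$ and $F_\pi=\sup_tf_{\mathbf T}(t|\pi)$. For $0<\eta\le1/4$,*
$$\mathbb E\big[\phi_\Gamma(t-U\mathbf X)e^{\eta\|\mathbf X\|^2/2}\,\big|\,\pi\big]\le F_\pi\exp\big(2\eta n-\tfrac\eta2t^T\Lambda^{-1}t\big).$$

*Proof.* The form $Q(x,t)=\|x\|^2+(t-Ux)^T\Gamma^{-1}(t-Ux)$ dominates both $\|x\|^2$ and $t^T\Lambda^{-1}t$. Hence
$$-Q+\eta\|x\|^2\le-(1-2\eta)Q-\eta\,t^T\Lambda^{-1}t.$$
Rescaling $x$ preserves the cone $\mathcal H_\pi$. The expectation is therefore at most
$$(1-2\eta)^{-n/2}f_{\mathbf T}\big(\sqrt{1-2\eta}\,t\,\big|\,\pi\big)\,e^{-\eta t^T\Lambda^{-1}t/2},$$
and $(1-2\eta)^{-n/2}\le e^{2\eta n}$. ∎

The function $\operatorname{ld}$ is monotone, concave and subadditive on positive semidefinite matrices. It also satisfies $\operatorname{ld}(B\Sigma B^T)\le\operatorname{ld}(\|B\|^2\Sigma)$. For random vectors and $\alpha>0$, it follows that
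$$\operatorname{ld}\Big(\alpha\operatorname{Cov}\sum_{i=1}^r\mathbf S^{(i)}\Big)\le r\sum_{i=1}^r\operatorname{ld}(\alpha\operatorname{Cov}\mathbf S^{(i)}).\tag{3}$$
Taking successive differences has determinant one. So Hadamard's inequality gives, with $S_0=0$,
$$\operatorname{ld}(\alpha\operatorname{Cov}\mathbf S)\le\sum_j\log\big(2+\alpha\operatorname{Var}(S_j-S_{j-1})\big).\tag{4}$$

### B. A Hard Ordering Problem

A *system* consists of $m$ constraints. Each requires exactly one of three distinct Boolean variables to be true, and each variable occurs in between $1$ and $D$ constraints.

There are absolute constants $D$ and $\rho>0$ and a polynomial-time map from 3SAT formulas with $m_0$ clauses to systems with $m_0\le m\le m_0(\log m_0)^{O(1)}$ that behaves as follows. Satisfiable formulas give satisfiable systems (*yes-instances*). Unsatisfiable formulas give systems in which every assignment violates at least $\rho m$ constraints (*no-instances*). This is the quasilinear PCP theorem [13], followed by degree reduction [14] and a constant-size gadget for each clause [15].

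We use three large integer constants $R$, $M$ and $A$, chosen in this order, and then take $m$ large. Until the last step, the constants $C$ and $c$ do not depend on $R$, $M$ or $A$. Put $w=RM^2$.

An *element* is a constraint together with a label in $\{1,\dots,M\}$ for each of its variables. There are $\nu=mM^3$ elements. The *star* $(v,a)$ is the set of elements in which variable $v$ appears with label $a$. Each element lies in three stars. Each star has between $M^2$ and $DM^2$ elements, and two distinct stars share at most $DM$ elements.

In a yes-instance, the stars of the true variables partition the elements. In a no-instance, for every family of stars, at least $\rho\nu$ elements are not covered exactly once. To see this, give each variable an independent uniform label, and set it to true if the resulting star is in the family. The expected fraction of violated constraints equals the fraction of such elements.

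For a set $W$ of elements and a star $s$, define
$$\theta_s(W)=\frac{|s\cap W|}{|s|},\qquad\operatorname{def}(W)=\sum_{e\in W}\Big(1-\max_{s\ni e}\theta_s(W)\Big).$$
We call $\operatorname{def}(W)$ the *defect* of $W$. Let $V$ be the orthogonal projection of $\mathbb R^\nu$ whose kernel is spanned by the indicators of the stars. It is rational and computable in polynomial time. Appendix D proves the following.

**Lemma 4.** *If $M$ is large enough in terms of $R$, then:*

1. *in a no-instance, every partition of the elements into blocks of size at most $w$ has total defect at least $\rho\nu/5$;*
2. *in any instance, if $|W|=w$ and $x$ has entries in $[1,2]$ on $W$ and zero elsewhere, then $\|Vx\|^2\ge\operatorname{def}(W)-\rho w/20$.*

### C. The Covariance Matrix

Put $n=10\nu$, and let $k$ be any integer with
$$A\log n\le k\le n/A.$$
Set $h=C_0k$ and $L=\lfloor\nu/(3h)\rfloor$. Define
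$$L_1=L,\qquad L_{i+1}=\big\lceil C_1(1+L_i/\sqrt h)\big\rceil\quad(i=1,2).$$
Here $C_0$, $C_1$ and the weight $\lambda$ below are large absolute integers. For large $A$ we have $L_2,L_3\le L$ and $L_3\le C(1+L/h)$.

We identify $\nu$ of the $n$ coordinates with the elements, and write $x_E$ for this part of $x$. We also form $h$ disjoint *control groups* of other coordinates. Each has $L_1+L_2+L_3$ *coarse* coordinates and two *fine* ones. The remaining coordinates are unused.

Let $S_j(x)$ be the sum of the coarse coordinates of group $j$ plus $\lambda$ times the sum of its fine ones. Define the $k\times n$ matrix $U$ by
$$Ux=M^{-1}G_0Vx_E+G_1S(x),$$
where $G_0$ and $G_1$ are $k\times\nu$ and $k\times h$ matrices of independent uniform signs.

For large $C_0$, with probability $1-o(1)$,
$$\|G_0\|\le C\sqrt n,\qquad\|G_1\|\le C\sqrt h,\qquad\|G_1^T\theta\|_1\ge ch\|\theta\|\quad\forall\theta\in\mathbb R^k.\tag{5}$$
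These standard bounds follow from Khintchine's inequality, concentration and a net argument; see [12], [18]. We assume (5) from now on. By duality, $G_1[-L/2,L/2]^h$ contains the centered ball of radius $cn$. Also,
$$UU^T=M^{-2}G_0VG_0^T+(L_1+L_2+L_3+2\lambda^2)G_1G_1^T,$$
so $cnI\preceq UU^T\preceq CnI$.

Let $P$ project onto the row space of $U$, and define $K$ by (2). Then $\mathbf T=U\mathbf Y$ is as in Lemma 3, with $\Gamma=UU^T/n^2$. In particular,
$$\frac cnI\preceq\Gamma\preceq\frac CnI,\qquad\Lambda\preceq CnI,\qquad F_\pi\le\sup\phi_\Gamma\le(C\sqrt n)^k.\tag{6}$$

**Definition 1.** List the elements in the order given by $\pi$. For each of the $w$ possible offsets, cut the list into consecutive blocks of length $w$, allowing shorter blocks at the two ends. We call $\pi$ a *certificate* if one of these partitions has total defect below $\rho\nu/5$.

This property does not depend on $G_0$ or $G_1$, and it can be checked in polynomial time. By Lemma 4, no-instances have no certificates.

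### D. Only Certificates Have Large Likelihood

**Lemma 5.** *With probability $1-o(1)$, every $\pi$ that is not a certificate satisfies $F_\pi\le(CR^{-1/4}\sqrt n)^k$.*

*Proof.* Fix such a $\pi$ and fix $G_1$. Let $r_1<\dots<r_\nu$ be the ranks of the elements. For $a\le\nu-w$, let the *window* $W_a$ consist of the elements of ranks $r_a,\dots,r_{a+w-1}$. Summing over the $w$ offsets gives
$$\sum_a\operatorname{def}(W_a)\ge\rho w\nu/5-3w^2.$$
Since $\kappa$ is convex, $\log\kappa$ has total variation at most $2\log(Cn)$. Each pair of consecutive ranks is spanned by at most $w$ windows. Hence $\kappa$ varies by more than a factor of two on at most $Cw\log n$ windows, which we discard.

Let $u_1,\dots,u_n$ be the columns of $U$, and put $s_j=\sum_{i\ge j}\kappa_iu_{\pi_i}$. Form a matrix $H$ with one column for each remaining window. That column is $s_{r_a}-s_{r_{a+w}}$, divided by the least value of $\kappa$ on the window. The divisors are at least one, and each $s_j$ is used at most twice. Part 3 of Lemma 2 and (6) therefore give
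$$\operatorname{Cov}(\mathbf T|\pi)\succeq\frac cn\Big(I+\frac1nHH^T\Big).\tag{7}$$

We can write $H=G_0B+B'$, where $B$ and $B'$ do not depend on $G_0$. The columns of $B$ are $Vx_a/M$, with $x_a$ as in part 2 of Lemma 4 for $W_a$. Thus, for large $m$,
$$\|B\|_F^2\ge\rho R\nu/10,\qquad\|B\|\le2w/M.$$
The second bound holds because the matrix with columns $x_a$ has row and column sums at most $2w$.

Expose the rows of $G_0$ one at a time. Let $Q_i$ project onto the orthogonal complement of the first $i-1$ rows of $H$, and let $d_i$ be the norm of the projection of row $i$. For large $A$,
$$\|BQ_i\|_F^2\ge\|B\|_F^2-k\|B\|^2\ge\rho R\nu/20.$$
By [12, Corollary 2.4], a vector $g$ of independent uniform signs satisfies, for every fixed matrix $E$ and vector $b$,
$$\Pr\big(\|Eg-b\|<\tfrac12\|E\|_F\big)\le2\exp\big(-c\|E\|_F^2/\|E\|^2\big).$$
So, conditionally on the earlier rows, $d_i^2\ge\rho R\nu/80$ except with probability $2e^{-c\nu/w}$. The probability that more than $k/2$ rows fail is at most $2^k(2e^{-c\nu/w})^{k/2}$. Since $k\ge A\log n$, this is $o(1/n!)$ for large $A$, and we may take a union bound over $\pi$.

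If at most $k/2$ rows fail, the Gram determinant formula gives
$$\det(I+HH^T/n)\ge\prod_i(1+d_i^2/n)\ge(cR)^{k/2}.$$
The claim follows from (7) and Lemma 1. ∎

### E. Yes-Instances Have Large Likelihood

For $0\le i\le9$, let *zone* $i$ be the ranks $i\nu+1,\dots,(i+1)\nu$. By Lemma 2, the gaps within zones 1 through 8 satisfy
$$\frac1{5\nu}\le\mathbb E\Delta_j\le\frac Cn,\qquad\operatorname{Var}\Big(\sum_js_j\Delta_j\Big)\le\frac C{n^2}\sum_js_j^2.\tag{8}$$
The next lemma, proved in Appendix E, moves the mean of $S(\mathbf X)$ over a large cube while keeping its fluctuations small.

**Lemma 6.** *For every $b\in[-L/2,L/2]^h$, the control coordinates can be given distinct ranks outside zone 2 so that every $\pi$ with these ranks satisfies*
$$\big\|\mathbb E[S(\mathbf X)|\pi]-b\big\|_\infty\le C/n,\qquad\operatorname{ld}\big(nh\operatorname{Cov}(S(\mathbf X)|\pi)\big)\le Ch.$$

**Lemma 7.** *There is an absolute $c_0>0$ such that, in a yes-instance, with probability at least $0.98$,*
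$$\max_\pi f_{\mathbf T}(t|\pi)\ge(c\sqrt n)^k\quad\text{for all }\|t\|\le c_0n.$$

*Proof.* Partition the elements into stars, and place them in zone 2, one star after another. The vector $V\mathbf X_E$ does not change if we subtract from each entry the first entry of its star. Each entry then becomes a sum of at most $DM^2$ gaps. By (8), the vector $\mathbf W=V\mathbf X_E/M$ satisfies, given these ranks,
$$\|\mathbb E\mathbf W\|\le CM/\sqrt n,\qquad\operatorname{tr}\operatorname{Cov}\mathbf W\le C/n.$$
The average of $\operatorname{tr}\operatorname{Cov}(G_0\mathbf W)$ over $G_0$ is $k\operatorname{tr}\operatorname{Cov}\mathbf W$. By Markov's inequality, this trace is at most $Ck/n$ with probability $0.99$.

Let $\|t\|\le c_0n$. Since $\|G_0\mathbb E\mathbf W\|\le CM$, there is $b\in[-L/2,L/2]^h$ with $G_1b=t-G_0\mathbb E\mathbf W$. Complete $\pi$ using Lemma 6, and put $\bar t=\mathbb E[U\mathbf X|\pi]$. By (3), (5) and $\operatorname{ld}\le\operatorname{tr}$,
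$$n\|t-\bar t\|^2\le Ck,\qquad\operatorname{ld}\big(n\operatorname{Cov}(U\mathbf X|\pi)\big)\le Ck.\tag{9}$$
Therefore
$$f_{\mathbf T}(t|\pi)\overset{(a)}\ge2^{-k/2}e^{-(t-\bar t)^T\Gamma^{-1}(t-\bar t)}\,\mathbb E\big[\phi_{\Gamma/2}(\bar t-U\mathbf X)\,\big|\,\pi\big]\overset{(b)}\ge(c\sqrt n)^k.$$
Here (a) uses $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ in the norm defined by $\Gamma^{-1}$. For (b), the expectation is a log-concave density evaluated at its mean, so Lemma 1 applies together with (6) and (9). ∎

### F. From Decoders to Certificates

Assume the conclusion of Lemma 5 and, in a yes-instance, that of Lemma 7. These hold together with probability at least $0.9$.

Put $\sigma=\lceil n/k\rceil$, so that $n/\sigma\le k$. We use the coordinates $t=Uy$ and $z=(I-P)y$. Let $\psi$ be the $\mathcal N(0,\sigma^2I)$ density on $\ker U$. The likelihood of the full observation is
$$g(t,z|\pi)=\mathbb E\big[\phi_\Gamma(t-U\mathbf X)\,\psi(z-(I-P)\mathbf X)\,\big|\,\pi\big].$$

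*Upper bounds.* We have
$$\psi(z-(I-P)x)\le\psi(z)\exp\Big(\frac{\|z\|^2}{2\sigma^3}+\frac{\|x\|^2}{2\sigma}\Big).$$
Lemma 3 with $\eta=1/\sigma$ then gives
$$g(t,z|\pi)\le e^{2k}F_\pi\,e^{-t^T\Lambda^{-1}t/(2\sigma)}\,\psi(z)e^{\|z\|^2/(2\sigma^3)}\le F_\pi\Big(\frac{Cn}{\sqrt k}\Big)^kq(t,z).\tag{10}$$
Here $q$ is the centered Gaussian density with covariance $\sigma\Lambda\oplus\sigma^2(1-1/\sigma)^{-1}I$. It can be computed from $U$ alone.

*Lower bound.* Let
$$\mathcal T=\{(t,z):\|t\|\le c_0n,\ \|z\|\le2\sigma\sqrt n\}.$$
For large $A$, Gaussian concentration shows that the observation lies in $\mathcal T$ with probability at least $1-e^{-cn}$.

On $\mathcal T$, and for $\|x\|\le3\sqrt n$, we have $\psi(z-(I-P)x)\ge e^{-11k}\psi(z)$. Also $\Pr(\|\mathbf X\|>3\sqrt n\,|\,\pi)\le e^{-2n}$. In a yes-instance, Lemma 7 and (6) thus give, on $\mathcal T$,
$$\max_\pi g(t,z|\pi)\ge e^{-11k}\psi(z)\big[(c\sqrt n)^k-e^{-2n}(C\sqrt n)^k\big]\ge(c\sqrt n)^k\psi(z).\tag{11}$$

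*Consequences.* Put $J=(n^{3/2}/\sqrt k)^k/n!$. There is an absolute rational $c_1>0$ such that, once $R$ is fixed large enough, the following hold.

- **(i)** In a yes-instance, $P_c^\star\ge c_1^kJ$. This follows by integrating (11) in (1), since the ball of radius $c_0n$ has volume at least $(cn/\sqrt k)^k$.
- **(ii)** The probability that a decoder is correct and outputs a non-certificate is at most $(CR^{-1/4})^kJ\le e^{-3k}c_1^kJ$. This follows from (10) and Lemma 5.
- **(iii)** The probability that it is correct and outputs a certificate is at most $C^kJ\beta$, where $\beta$ is its probability of outputting a certificate on an observation drawn from $q$. This follows from (10) and (6).
- **(iv)** In a yes-instance and on $\mathcal T$, every non-certificate has posterior at most $e^{-3k}$ times the maximum. This follows from (11), Lemma 5 and the first bound in (10).

Suppose that an efficient decoder has $P_c(\delta,K)\ge e^{-k}P_c^\star(K)$. In a yes-instance, (i)–(iii) give $\beta\ge e^{-Ck}$. Run the decoder on $e^{O(k)}$ independent samples from $q$, and accept if some output is a certificate. This accepts yes-instances with probability at least $2/3$ and never accepts no-instances. The digits read in each run can be sampled in polynomial time, within total variation distance $e^{-n^2}$. The total time is $e^{O(k)}\mathrm{poly}(n)$.

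For guarantee 1), take $k=\lceil\max(A,a)\log n\rceil$. Then 3SAT is decided in randomized polynomial time.

For guarantee 4), take $k=\lceil n^{1-\varepsilon}\rceil$. Since $n\le m_0(\log m_0)^{O(1)}$, 3SAT is decided in randomized time $O(2^{m_0^{1-\varepsilon/2}})$.

For guarantees 2) and 3), take $k=\lfloor n/A\rfloor$, and let the constant in the theorem be $c=1/(2A)$. By (iv), a decoder meeting 2) outputs a certificate with probability at least $n^{-a}/2$ in a yes-instance, when the observation is sampled from the model. Repetition then decides 3SAT. By (ii), no-instances have $P_c^\star\le e^{-3k}c_1^kJ$. In view of (i), an algorithm meeting 3) distinguishes the two cases. This proves Theorem 1. ∎

## VI. Conclusion

For general noise covariances, nearly optimal permutation recovery is intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on observations drawn from the model. Under the randomized Satisfiability Hypothesis, the worst-case loss $e^{O(n)}$ of whitening and sorting cannot be reduced to $\exp(n^{1-\varepsilon})$ by any efficient decoder. We leave open whether a loss $e^{o(n)}$ in the probability of correctness is attainable, and the complexity of exact optimal decoding for diagonal covariances.

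## Appendix A: Proof of Proposition 1

The posterior of $\mathbf X$ is Gaussian, with mean $(I+K)^{-1}y$ and a fixed nonsingular covariance. We parametrize observations by this mean.

Suppose that $\pi$ lists $i$ immediately before $j$, and let $\tau$ exchange them. Choose $v$ with $v_i=v_j$ that is otherwise strictly increasing along $\pi$. At the mean $sv+u(e_j-e_i)$, with $|u|\le1$ and $s$ large, the two posteriors satisfy
$$p_\pi+p_\tau\ge1-e^{-\gamma s^2},\qquad|p_\pi-\Phi(bu)|\le e^{-\gamma s^2},$$
for some $b,\gamma>0$. On this segment, $\mathcal R_\pi$ is therefore given by $p_\pi\ge p_\tau$.

Let $u(s)$ be the least $u$ for which this inequality holds. Then $|u(s)|=O(e^{-\gamma s^2})$, and $p_\pi=p_\tau$ at $u(s)$. If $\mathcal R_\pi$ is semialgebraic, so is $u(s)$. A semialgebraic function that decays faster than every power vanishes for large $s$.

Thus $p_\pi=p_\tau$ at the mean $sv$ for all large $s$. Both sides are real analytic in $s$, so equality also holds at $s=0$. Adjacent exchanges connect all permutations, so all posteriors are equal at the origin. Now [1, Theorem 1] applies. ∎

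## Appendix B: Proof of Theorem 2

Let $\Sigma_\pi=\operatorname{Cov}(\mathbf X|\pi)$. In part 3 of Lemma 2 we have $s_i-s_{i+1}=\kappa_ia_i$, so $\Sigma_\pi\succeq cn^{-2}I$. Lemma 1 gives
$$\sup_yf_{\mathbf Y}(y|\pi)\le(Cn)^n\det(I+n^2K)^{-1/2}.$$
Apply Lemma 3 with $U=I$, $\Gamma=K$ and $\eta=1/4$, and integrate in (1). Since $n^n/n!\le e^n$, we obtain $P_c^\star\le e^{Cn}\Psi$.

For the lower bound, (4) and Lemma 2 give
$$\operatorname{ld}(n^2\Sigma_\pi)\le C\log n+2\sum_{j=1}^{n-1}\log\frac{Cn^2}{j(n-j)}\le Cn.$$
For $0\prec B\prec I$, let $\mathbf Y_B=B^{1/2}\mathbf X+(I-B)^{1/2}\mathbf X'$, where $\mathbf X'$ is an independent copy of $\mathbf X$. The conditional entropy of $\Pi$ satisfies
$$\begin{aligned}H(\Pi|\mathbf Y_B)&\overset{(a)}\le\log n!+\tfrac12\max_\pi\log\det\big(I-B+B^{1/2}\Sigma_\pi B^{1/2}\big)\\&\overset{(b)}\le\log n!+\tfrac12\log\det(I-B+n^{-2}B)+\tfrac12\max_\pi\operatorname{ld}(n^2\Sigma_\pi)\\&\le\tfrac12\log\det\big(B+n^2(I-B)\big)+Cn.\end{aligned}$$
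Here (a) holds because $\mathbf Y_B$ is standard Gaussian and Gaussians maximize entropy for a given covariance. For (b), add $n^{-2}B$ inside the determinant and use $B^{1/2}(I-B+n^{-2}B)^{-1}B^{1/2}\preceq n^2I$.

The last determinant equals $\Psi^{-2}$ for $B=(I+K)^{-1}$. It is no larger for $B=(I+K)^{-1/2}$.

First take $B=(I+K)^{-1/2}$. Two independent posterior samples of $\mathbf X$ given $\mathbf Y_B$ are jointly Gaussian and standard, with cross-covariance $B$. They thus have the law of $(\mathbf X,(I+K)^{-1/2}\mathbf Y)$. By Jensen's inequality,
$$P_c(\delta_{\rm w},K)=\mathbb E\sum_\pi\Pr(\Pi=\pi|\mathbf Y_B)^2\ge e^{-H(\Pi|\mathbf Y_B)}\ge e^{-Cn}\Psi.$$

Next take $B=(I+K)^{-1}$, for which $H(\Pi|\mathbf Y_B)=H(\Pi|\mathbf Y)$. The ordering $\hat\pi$ of a posterior sample satisfies
$$\mathbb E\log\frac{\max_\pi p(\pi|\mathbf Y)}{p(\hat\pi|\mathbf Y)}\le\log P_c^\star+H(\Pi|\mathbf Y)\le Cn.$$
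The logarithm is nonnegative, so Markov's inequality completes the proof. ∎

## Appendix C: Proof of Lemma 2

Let $\chi=\Phi^{-1}$. The function $1/\chi'$ is concave, vanishes at $0$ and $1$, and peaks at $1/2$. Hence
$$\frac52\le\chi'(u)\le\frac2{u(1-u)}.$$
Moreover, $\chi'$ is convex, since $\chi'''=(1+2\chi^2)(\chi')^3$.

*Part 1.* Insert these bounds in
$$\mathbb E\Delta_j=\binom nj\int_0^1u^j(1-u)^{n-j}\chi'(u)\,du.$$

*Part 2.* The gaps have density proportional to $e^{-\Theta}$ on the positive orthant, where
$$\Theta(\Delta)=\frac1{2n}\sum_{i<l}(\Delta_i+\dots+\Delta_{l-1})^2.$$
This function is convex and nondecreasing in each coordinate. After the substitution $\Delta_j=v_j^2$, the potential is $\Theta(v_1^2,\dots,v_{n-1}^2)-\sum_j\log v_j$. Its Hessian dominates $\operatorname{diag}(v_j^{-2})$. The Brascamp–Lieb variance inequality [19] gives
$$\operatorname{Var}\Big(\sum_js_j\Delta_j\Big)\le4\sum_js_j^2\,\mathbb E\Delta_j^2,$$
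which is a case of the inequality in [11]. Finally, $\mathbb E\Delta_j^2\le2(\mathbb E\Delta_j)^2$ because $\Delta_j$ is nonnegative and log-concave.

*Part 3.* Let $U_i=\Phi(Z_i)$ be the uniform order statistics, and put $\kappa_i=\operatorname{Cov}(Z_i,U_i)/\operatorname{Var}U_i$. Since $\mathbb E[U_l|U_i]$ is affine in $U_i$, the variable $Z_i-\kappa_iU_i$ is uncorrelated with every $U_l$. Hence
$$\operatorname{Var}\Big(\sum_ia_iZ_i\Big)\ge\operatorname{Var}\Big(\sum_i\kappa_ia_iU_i\Big)=\frac{\sum_j(s_j-\bar s)^2}{(n+1)(n+2)}.$$
The equality uses the Dirichlet law of the $n+1$ uniform spacings.

Integration by parts gives
$$\kappa_i=\frac{\mathbb E[\chi'(U_i)U_i(1-U_i)]}{\mathbb E[U_i(1-U_i)]}=\mathbb E\chi'(U'_{i+1}),$$
where $U'_1<\dots<U'_{n+2}$ are uniform order statistics. The first expression shows that $1\le\kappa_i\le Cn$. Given its two neighbors, $U'_{i+1}$ is uniform between them. Convexity of $\chi'$ therefore gives $2\kappa_i\le\kappa_{i-1}+\kappa_{i+1}$. ∎

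## Appendix D: Proof of Lemma 4

For any $W$ with $|W|\le w$, we have $\sum_s\theta_s(W)\le3w/M^2=3R$.

*Part 1.* Let $d$ be the total defect. Call a star *selected* if more than half of it lies in one block, its *home*. A block is home to at most $6R$ stars. Call an element *crowded* if it lies in two selected stars with the same home. There are at most $3\nu/M^2$ stars, so at most $\nu_0=18RD\nu/M$ elements are crowded.

An element in no selected star contributes at least $1/2$ to $d$. So there are at most $2d$ such elements.

An element in two selected stars is crowded or lies outside the home of one of them. Write $\theta_s$ for the fraction of a selected star that lies in its home. The number of incidences outside homes is
$$\sum_s(1-\theta_s)|s|\le2\sum_s\ \sum_{e\in s\cap\mathrm{home}(s)}(1-\theta_s)\le2d+6\nu_0.$$
The last step holds because an uncrowded element appears at most once in the double sum, and its term is then its contribution to $d$.

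Thus at most $4d+7\nu_0$ elements are not covered exactly once by selected stars. This number is at least $\rho\nu$, so $d\ge\rho\nu/5$ for large $M$.

*Part 2.* For each variable $v$, let $\mathcal L_v$ consist of the combinations of its star indicators whose coefficients sum to zero. Let $\mathcal L_0$ consist of the vectors that are constant on the $M^3$ elements of each constraint. These subspaces are mutually orthogonal, and their sum contains $\ker V$.

By Cauchy–Schwarz, the projection of $x$ on $\mathcal L_0$ has squared norm at most $(w/M^3)\|x\|^2$. The stars of $v$ are disjoint, so the projection on $\mathcal L_v$ has squared norm at most
$$\sum_{s\text{ of }v}\frac{(\sum_{e\in s}x_e)^2}{|s|}\le\sum_{s\text{ of }v}\theta_s(W)\sum_{e\in s}x_e^2.$$
Let $\theta_e'\ge\theta_e''$ be the two largest values of $\theta_s(W)$ over the three stars containing $e$. Subtracting the projections from $\|x\|^2$ gives
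$$\|Vx\|^2\ge\operatorname{def}(W)-8\sum_{e\in W}\theta_e''-\frac{4Rw}M.$$
Finally, $\sum_e(\theta_e'')^2\le\sum_e\theta_e'\theta_e''\le DM(3R)^2$. Hence $\sum_{e\in W}\theta_e''\le3w\sqrt{DR/M}$, and the claim follows for large $M$. ∎

## Appendix E: Proof of Lemma 6

We use three coarse stages and one fine stage. Each takes as its target the error in the mean left by the earlier stages. By (3), and since $h\ge\log n$, it suffices to split $S(\mathbf X)$ into a bounded number of vectors, each with *cost* $\operatorname{ld}(nh\operatorname{Cov})\le C(h+\log n)$.

*A coarse stage.* Stage $i$ uses $L'=L_i$ coordinates from each group, and has targets $|b_j|\le L'/2$. Reserve an interval of $hL'$ ranks in zone 8. Also reserve its mirror image in zone 1 under $r\mapsto\bar r=n+1-r$. The three intervals fit disjointly because $3hL\le\nu$. Divide the interval into $L'$ consecutive layers of length $h$, and let $r(l,j)$ be position $j$ in layer $l$.

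Each group receives an integer $a_j\in[0,L']$, chosen below. For this stage, number the groups so that $a_1\le\dots\le a_h$, and put $p_j=a_j/L'$. Give the $l$th coordinate of group $j$ the rank $r(l,j)$ if $\lfloor lp_j\rfloor>\lfloor(l-1)p_j\rfloor$, and the mirror rank otherwise.

The sum of these coordinates can be written as
$$p_jZ^++(1-p_j)Z^-+E_j,\qquad Z^+=\sum_lZ_{r(l,1)},\quad Z^-=\sum_lZ_{\bar r(l,1)}.$$
In each of the two intervals, the coefficients of the order statistics in $E_j$ sum to zero. Their partial sums are at most two in absolute value. So $E_j$ is a combination of at most $2hL'$ gaps with coefficients bounded by two. By (8),
$$|\mathbb EE_j|\le C,\qquad\operatorname{Var}E_j\le ChL'/n^2.$$
Symmetry and (8) give $L'/2\le\mathbb EZ^+=-\mathbb EZ^-\le CL'$. The mean of the sum is thus within $C$ of $(2p_j-1)\mathbb EZ^+$, whatever the numbering of the groups.

In stages 1 and 2, choose $a_j$ among the multiples of $\lceil L'/\sqrt h\rceil$ to best match $b_j$. The remaining error is at most $C(1+L_i/\sqrt h)\le L_{i+1}/2$, by the choice of $C_1$. In stage 3, allow every integer. The remaining error is then at most an absolute constant $C_2$.

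*Cost of a coarse stage.* The vector $(p_jZ^++(1-p_j)Z^-)_j$ has a covariance of rank at most two and polynomially bounded norm. Its cost is at most $C\log n$.

For $(E_j)_j$ we use (4). If $a_j=a_{j-1}$, then $E_j-E_{j-1}$ is a signed sum of $L'$ distinct gaps. Its term in (4) is bounded, since $hL'\le n$. There is one other term for each distinct value among the $a_j$, and it is at most $\log(2+ChL'/L)$.

In stages 1 and 2 there are at most $\sqrt h+1$ such terms. In stage 3, either $L\ge h$ and each such term is bounded, or $L<h$ and there are at most $L_3+1\le C$ of them. In every case the cost is at most $Ch$.

*The fine stage.* Take $\lambda\ge5C_2$, so that the remaining targets satisfy $|b_j|/\lambda\le1/5$. For a rank $r$ in zone 3, let $r'$ be a rank in zones 5 through 7 for which $\mu_{r'}$ is nearest to $b_j/\lambda-\mu_r$. Since $-\mu_r=\mu_{\bar r}$ and $\bar r$ lies in zone 6, (8) gives
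$$|\lambda(\mu_r+\mu_{r'})-b_j|\le C/n.$$
It also shows that each $r'$ arises from at most $C$ values of $r$.

Process the groups in turn. Earlier choices exclude at most $Ch<\nu$ values of $r$. Hence a free pair $(r,r')$ always exists, and we assign it to the two fine coordinates.

Finally, list the first fine coordinates of all groups by increasing rank. Their successive differences have variance at most $Cd_j/n^2$, where the rank differences $d_j$ sum to at most $n$. By (4) and concavity of the logarithm, their cost is at most
$$C\log n+\sum_j\log(2+Chd_j/n)\le C(h+\log n).$$
The second fine coordinates are treated in the same way. ∎
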